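# A Lorentz-covariant extension of quantum theory with jamming and without superluminal signalling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Jamming is an action at a distance that changes the correlations between remote outcomes but not their individual statistics. Isolated instances of it need not allow superluminal signalling. It has remained unclear whether jamming can belong to a relativistic theory in which devices are freely placed, switched and combined, and recent results have suggested that it cannot. Here we construct such a theory. It describes finite networks of point-like devices in Minkowski space-time with at least two spatial dimensions. The devices exchange finite-dimensional quantum systems along straight lines, including space-like ones, and trace preservation is replaced by a single covariant condition on each device. We prove that this condition excludes paradoxes and superluminal signalling in every network, even in the presence of feedback loops. Given our composition rule, the condition is also necessary, provided systems can be measured and devices switched off. The theory contains ordinary quantum circuits and has no preferred frame. We determine its correlations exactly in the tripartite jamming scenario with instantaneous measurements. We do the same for bipartite Bell tests, where the correlations jump from the quantum set to the full no-signalling set at a sharp threshold in the measurement time.

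## I. Introduction

Relativity is usually taken to forbid both causes and signals that travel faster than light. The second prohibition is weaker than the first. Vilasini and Colbeck [1] made the difference precise with a framework for cyclic and fine-tuned causal models, and a compatibility condition expressing that such a model cannot be used to signal outside the future.

Their motivating example is *jamming*, proposed by Grunhaus, Popescu and Rohrlich [2] and developed in [3]. By pressing a button, Bob changes the correlations between the outcomes of Alice and Charlie, both space-like separated from him, without changing either marginal. If the joint future of the two outcomes lies in Bob's future, nobody learns about the button too early. Unlike a Bell violation, this effect would certify superluminal causation whatever the underlying theory [1, 4].

Jamming has so far been specified by probabilities or causal models for particular arrangements of parties. A theory must also say what happens when the devices are moved or boosted, when many jammers act at once, and when the outcomes of some control the others. The Popescu–Rohrlich box was completed to a theory in [5]. For jamming, the evidence has pointed the other way. The usual classical model signals if its common cause can be accessed [6]. Weilenmann argued from monogamy relations that switchable jamming mechanisms lead to signalling [7], a conclusion disputed in [8]. Most recently, Ramanathan *et al.* [9] asked whether quantum theory can be extended to include jamming while keeping quantum kinematics and no superluminal signalling. They proved that it cannot if jamming is a universal marginal-preserving evolution of bipartite states.

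We show that such an extension exists. Our jammer acts locally, on a quantum system that passes it along a space-like line. Faster-than-light systems are normally thought to require a preferred frame if they are not to produce paradoxes [10]. We identify exactly which operations on them avoid both.

**Summary of contributions.** All results concern Minkowski space-time with $d\ge2$ spatial dimensions and finite networks of finite-dimensional systems.

- In Section IV we define the theory. Its one constraint, *admissibility*, is Poincaré invariant and reduces to trace preservation for devices that involve no faster-than-light system.
- In Section V we prove the main result, Theorem V.1. Every network of admissible devices is consistent and free of superluminal signalling. Any other device signals superluminally if its systems can be measured and it can be switched off. We also show that admissible networks give compatible causal models in the sense of [1].
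- In Section VI we characterise the correlations in the tripartite jamming scenario with instantaneous measurements. They include all the quantum jamming correlations defined in [9]. We then characterise the correlations in bipartite Bell tests of any duration that keeps each setting outside the past of the other outcome.
- In the same section we show that, in any finite configuration, the theory obeys no linear equalities beyond those of no superluminal signalling. No preferred space-like foliation can account for all of its predictions.

Several ingredients are borrowed. Our composition rule is the post-selection rule used for cyclic and undirected networks [1, Appendix C], [11–13], written with Leifer's form of the Choi isomorphism [14]. Reading one event as an emission or an absorption according to the frame is the reinterpretation principle of [15]. Unital channels are known to be those usable in both directions [16], and gates that are valid in several directions appear in dual-unitary circuits [17]. That maximally mixed marginals block influence in a tensor network was observed in [18]. To our knowledge, the admissibility condition and its equivalence with no superluminal signalling are new.

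## II. Preliminaries: Null coordinates and joint futures

Events are written $p=(t,\mathbf x)\in\mathbb R^{1+d}$, with $d\geq 2$ and the speed of light equal to one. The closed future and past cones of $p$ are $J^+(p)$ and $J^-(p)$, and $p\preceq q$ means $p\in J^-(q)$. A non-zero vector is *causal* if it is time-like or light-like.

A *null coordinate* is a function
$$n_{\mathbf u}(t,\mathbf x)=t-\mathbf u\cdot\mathbf x,\qquad |\mathbf u|=1 .$$
Orthochronous Lorentz transformations permute these functions up to positive factors. We have $p\preceq q$ if and only if $n(p)\le n(q)$ for every null coordinate $n$.

**Definition II.1 (Null-convex sets).** A set is *null-convex* if it is an intersection of half-spaces $\{n\le c\}$, with $n$ a null coordinate. The *hull* of a finite non-empty set $S$ of events is
$$H(S)=\{p:\ n(p)\le \max_{r\in S}n(r)\ \text{ for every null coordinate } n\}.$$

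Hulls, past cones and the empty set are null-convex. The following elementary facts are proven in Appendix A.1.

**Lemma II.1.**

1. $p\in H(S)$ if and only if $\bigcap_{r\in S}J^+(r)\subseteq J^+(p)$.
2. $H(\{r,s\})$ is the past of the straight segment $[r,s]$.
3. Let $V$ be finite and $K$ null-convex, with $V\not\subseteq K$. Then there are $p\in V\setminus K$ and a null coordinate $n$ such that $n(p')<n(p)$ for all other $p'\in V$.

By part 1, $H(S)$ is the region from which the compatibility condition of [1] allows an agent to affect the outcomes at $S$ jointly. The proof of part 3 also shows that $n_{\mathbf u}$ is injective on a given finite set for a dense set of $\mathbf u$.

## III. Motivation: A faster-than-light one-time pad

Suppose a particle follows a space-like straight line and carries a uniformly random bit. Alice, Bob and Charlie meet it at events $A$, $B$ and $C$, with $B$ between the other two. Alice and Charlie read the bit, obtaining $a$ and $c$. Bob flips it if his setting $y$ equals 1. Then $a\oplus c=y$, which is jamming.

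In a frame where the particle runs from Alice to Charlie, $a$ is the key of a one-time pad and Bob influences $c$. In a frame where it runs the other way, $c$ is the key and Bob influences $a$. The two accounts give the same statistics. Recovering $y$ requires both readings, and any past cone containing $A$ and $C$ contains $B$, because cones are convex.

Bob could signal if he chose his flip after learning the bit. But a reading taken at one point of a space-like line cannot be carried to any other point of it by ordinary means.

With several lines this argument no longer suffices. A reading on one line can control a flip on a second, which can be read in the past of a flip on the first. For example, in the $(t,x)$ plane take the lines $B_1C_1$ and $B_2C_2$ with
$$B_1=(0,-1),\quad C_1=(-1,1),\quad B_2=(0,1),\quad C_2=(-1,-1).$$
Here $C_1\preceq B_2$ and $C_2\preceq B_1$, which is the layout of the antitelephone [10]. We need a rule that keeps all such networks consistent, including those in which the particles are quantum, scatter off one another and become entangled with ordinary matter.

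## IV. The theory, Part 1: Devices and networks

### A. Composition

A *type* of system is a space $\mathbb C^D$ with a positive definite density matrix $\sigma=\mathrm{diag}(s_1,\dots,s_D)$, called its *idle state*. The main example is $\sigma=\mathbb 1/D$. A *port* $h$ consists of a type and a direction $v_h$, which is a non-zero space-time vector up to positive scaling. The direction points away from the device, so an ordinary input is past-directed and an ordinary output is future-directed. For a set $I$ of ports we write $\sigma_I=\bigotimes_{h\in I}\sigma_h$.

**Definition IV.1 (Device).** A *device* is a finite set of ports with a finite family of operators $\rho^a\geq0$ on the tensor product of their spaces, such that $\rho=\sum_a\rho^a$ has unit trace. The label $a$ is its outcome. The marginal of $\rho$ on a set $I$ of ports is denoted $\rho_I$. The device is *classical* if all $\rho^a$ are diagonal.

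A *setting* is a choice among devices with the same ports.

**Definition IV.2 (Network).** A *network* places devices at a finite set $V$ of distinct events and joins some disjoint pairs of ports by *wires*. A wire between $p$ and $p'$ joins two ports of the same type, with directions $p'-p$ and $p-p'$. The remaining ports are *open*. The weight of the outcomes $a=(a_p)_{p\in V}$ is
$$
W(a)=\operatorname{tr}\Big[\Big(\bigotimes_{\text{wires }e}\omega_e\otimes\mathbb 1_{\rm open}\Big)\bigotimes_{p\in V}\rho_p^{a_p}\Big],
\qquad
\omega=\sum_{i,j}\frac{|ii\rangle\langle jj|}{\sqrt{s_is_j}} .
\tag{1}
$$

Since $\omega\ge0$, weights are non-negative. Probabilities are obtained by dividing by the total weight. For arbitrary devices the total may vanish, which is a paradox.

The operator $\omega$ is symmetric in its two ends, so wires have no orientation. It satisfies
$$
\operatorname{tr}_2[\omega(\mathbb 1\otimes Y)]=\sigma^{-1/2}Y^T\sigma^{-1/2},
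\qquad\text{and so}\qquad
\operatorname{tr}_2[\omega(\mathbb 1\otimes\sigma)]=\mathbb 1 .
\tag{2}
$$

Three simple devices will recur.

- An *absorber* has one outcome and the idle state on every port. By (2), a port wired to an absorber behaves as an open port. Switching a device off means replacing it by an absorber.
- A *probe* on ports $I$ has operators $\sigma_I^{1/2}(E^a)^T\sigma_I^{1/2}$ for a POVM $\{E^a\}$. By (2), it applies this POVM to the ports wired to it.
- The *transparent device* has two opposite ports in the pure state $\sum_i\sqrt{s_i}\,|ii\rangle$. Inserting it into a wire leaves (1) unchanged.

### B. Admissibility

**Definition IV.3 (Admissible device).** A set $I$ of ports is *incoming* if some null coordinate $n$ has $n(v_h)<0$ for all $h\in I$. A device is *admissible* if
$$
\rho_I=\sigma_I\qquad\text{for every incoming set } I.
\tag{3}
$$

Our theory consists of all networks of admissible devices. An orthochronous Poincaré transformation moves events and directions and leaves the operators alone. It preserves both (1) and (3), so the theory is covariant.

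Absorbers, probes and transparent devices are admissible. The following constructions also preserve admissibility, as one sees by taking marginals.

- *Parallel use:* the tensor product of admissible devices at one event.
- *Forwarding an outcome:* $\rho^a\otimes|a\rangle\langle a|$, with the new port future-directed and causal. Such a port belongs to no incoming set.
- *Classical control:* $\sum_k s_k|k\rangle\langle k|\otimes\rho^{a|k}$, with the new port past-directed and causal and each branch $\rho^{a|k}$ admissible. By (2), the message $k$ selects branch $k$.

**Proposition IV.1 (Relation to ordinary quantum theory).**

1. Admissible devices whose ports are all causal correspond exactly to quantum instruments from their past-directed to their future-directed ports.
2. Take a network of admissible devices and a null coordinate $n$ that is injective on its events. Orient each wire towards larger $n$. Then every device is a quantum instrument, and $W$ is the Born distribution of the resulting acyclic circuit.

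*Proof.* By (2), wiring an operator $X$ to a set $I$ of ports of a device produces
$$\mathcal E^a(X)=\operatorname{tr}_I\big[(\sigma_I^{-1/2}X^T\sigma_I^{-1/2}\otimes\mathbb 1)\rho^a\big]$$
on the other ports. By Choi's theorem this is a bijection between positive operators and completely positive maps. The sum $\sum_a\mathcal E^a$ preserves the trace exactly when $\rho_I=\sigma_I$.

If all ports are causal, the incoming sets are precisely the sets of past-directed ports. This gives part 1.

For part 2, take $I$ at each device to be its wired ports with $n(v_h)<0$, and discard the open ports. Composing the instruments in order of increasing $n$ performs the contractions in (1). ∎

**Example IV.1 (Operations on a passing particle).** Let a device have two space-like ports $\pm v$ with $\sigma=\mathbb 1/D$. Each port is incoming, but the pair is not. Condition (3) therefore says that the instrument is trace preserving and unital. All unitaries and projective measurements are admissible, while resetting the particle to a fixed pure state is not.

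Now add an ordinary input and output, also with maximally mixed idle states. A unitary coupling between the particle and the ordinary system is admissible exactly when its partial transpose is unitary too. This includes controlled unitaries with either system as the control.

**Example IV.2 (Jamming a Bell violation).** Let the line of Section III carry a qubit with $\sigma=\mathbb 1/2$, and let Alice and Charlie use probes. If Bob does nothing, their statistics are those of the state $(|00\rangle+|11\rangle)/\sqrt2$, and they can reach the CHSH value $2\sqrt2$. If Bob measures the passing qubit in the computational basis, their statistics are those of a separable state with the same marginals. This is the effect postulated in [2].

## V. The theory, Part 2: Compatibility with space-time

### A. A necessary and sufficient condition for no superluminal signalling

The *restriction* of a network to a set $K$ is obtained by deleting the devices outside $K$ and declaring open the ports that lose their partners.

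**Theorem V.1.** Consider finite networks in Minkowski space-time with $d\geq2$, composed according to (1).

1. If all devices are admissible, then $\sum_aW(a)=1$. Moreover, for every null-convex $K$, the marginal distribution of the outcomes in $K$ is the distribution of the network restricted to $K$. In particular, the outcomes in a past cone $J^-(q)$ are unaffected by adding, removing or replacing admissible devices outside it.
2. Suppose a device is not admissible. Then there are a network consisting of this device and probes, and an event $q$ whose past contains the probes but not the device, such that switching the device off changes the distribution of the probes' outcomes.

Thus, among sets of devices that contain all probes and absorbers, the admissible devices form the unique largest set that does not allow superluminal signalling.

Part 1 follows by removing the devices outside $K$ one at a time. The null coordinate used for a removal may change at each step.

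**Lemma V.1 (Removal).** Take a network of admissible devices and a null-convex set $K$. Put $R=V\setminus K$, and let $\partial R$ be the set of ports in $R$ that are wired to events outside $R$. Let $\alpha^{a_R}$ be the operator on $\partial R$ obtained from $\bigotimes_{p\in R}\rho_p^{a_p}$ by contracting the wires within $R$ and tracing out the open ports. Then
$$\alpha^{a_R}\ge0,\qquad \sum_{a_R}\alpha^{a_R}=\sigma_{\partial R}.$$

*Proof.* Contraction with $\omega$ is completely positive, which gives the first claim. We prove the second by induction on $|R|$, the empty case being trivial.

Choose $p\in R$ and $n$ as in Lemma II.1(3). Every wired port at $p$ points to an event with smaller $n$, so these ports form an incoming set $I$. By (3), summing over $a_p$ and tracing out the open ports at $p$ leaves the product $\sigma_I$.

A factor of $\sigma_I$ whose port is wired to $V\cap K$ is one of the required factors of $\sigma_{\partial R}$. Every other factor is wired to a port in $R\setminus\{p\}$, and by (2) it turns that port into an open one. What remains is the corresponding sum for the network with $p$ deleted, to which the induction hypothesis applies. ∎

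*Proof of Theorem V.1.* For part 1, sum (1) over the outcomes outside $K$. By Lemma V.1, this replaces everything outside $K$ by idle states on $\partial R$. By (2), their partner ports become open, so the result is the weight of the restricted network. Taking $K=\emptyset$ gives total weight one.

For part 2, let $I$ be an incoming set with $\rho_I\ne\sigma_I$, and let $n(v_h)<0$ for all $h\in I$. Place the device at $p$. Wire each $h\in I$ to a one-port probe at $r_h=p+\lambda_hv_h$, choosing $\lambda_h>0$ so that these events are distinct. Leave the other ports open.

Since $n(r_h)<n(p)$ for all $h$, the event $p$ is outside the hull of the probes. Lemma II.1(1) gives an event $q$ with $r_h\preceq q$ for all $h$ and $p\not\preceq q$.

By (2), the probes' outcomes have weights $\operatorname{tr}[\rho_I\bigotimes_hE_h^{a_h}]$. With the device switched off they have weights $\operatorname{tr}[\sigma_I\bigotimes_hE_h^{a_h}]$. Both are already normalised, and they differ if each POVM is informationally complete. ∎

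### B. Causal models and causal loops

We now connect the theory to the framework of [1]. Give each event $p$ an unobserved node $\Lambda_p$, an independent observed setting $X_p\rightsquigarrow\Lambda_p$ and an observed outcome $\Lambda_p\rightsquigarrow A_p$. Both observed variables are located at $p$.

A wire that forwards an outcome gives an arrow $A_p\rightsquigarrow\Lambda_{p'}$. Any other causal wire gives an arrow $\Lambda_p\rightsquigarrow\Lambda_{p'}$ towards the future. A space-like wire has no covariant orientation, since a Poincaré transformation exchanges its ends, so it gives arrows both ways. An intervention on an outcome overwrites the record and its forwarded copies.

The resulting graph can have directed cycles through observed nodes. The antitelephone layout of Section III is an example.

**Corollary V.1.** Every network of admissible devices defines in this way a causal model that satisfies d-separation and is compatible with its embedding in the sense of [1, Definition V.7]. Its causal loops are hidden: the same correlations and affects relations arise in an acyclic model.

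The proof is in Appendix A.2. The last statement agrees with Grothus and Vilasini [19], who showed that no superluminal signalling excludes affects causal loops between distinct events when $d\ge2$.

**Remark V.1 (Exact alignment is not needed).** The space-like lines $\{y+\lambda v\}$, with $v$ a unit vector and $y\in v^\perp$, carry the Poincaré-invariant measure $dv\,dy$. Consider a Poisson gas of such lines, each carrying a qubit.

Let an apparatus be a compact piece of a time-like hyperplane that responds to a compact set of transverse directions. It records each line it catches and applies an admissible two-port device, selected by a setting in the past of the whole apparatus. Finitely many disjoint apparatuses almost surely catch finitely many lines, at distinct events. Theorem V.1 applies to each realisation of the gas, so there is no superluminal signalling on average either.

For three small apparatuses around $A$, $B$ and $C$ in Example IV.2, an open set of lines meets all three. Jamming therefore occurs with positive probability and survives small displacements.

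## VI. Correlations of the theory

Fix the events at which settings are chosen and outcomes recorded. A conditional distribution is *achievable* if it arises in a network of admissible devices in which each setting selects the device at its own event. The network may contain any finite number of further fixed devices, whose outcomes are ignored.

Achievable distributions form a convex set. To mix finitely many networks, take the union of their events and the disjoint union of their wires, put idle states on unused ports, and control all devices by a random message from their common past.

Below, "quantum correlations" are those of local measurements on a finite-dimensional state. The proofs are in Appendices A.3 and A.4.

### A. Instantaneous measurements

**Theorem VI.1.** Suppose each party's setting and outcome are located at a single event.

1. Let $A,B,C$ be pairwise space-like with $J^+(A)\cap J^+(C)\subseteq J^+(B)$. The achievable distributions are exactly
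$$
P(abc|xyz)=\operatorname{tr}\big[\psi^{b|y}\,(E^{a|x}\otimes F^{c|z})\big].
\tag{4}
$$
Here $E$ and $F$ are finite-dimensional POVMs, $\psi^{b|y}\geq0$, and $\sum_b\psi^{b|y}$ is a state whose two marginals do not depend on $y$.
2. For $k\geq2$ parties, none of whose events lies in the hull of the others, the achievable distributions are exactly the quantum correlations.

By part 1, Bob can select at a distance any joint state with the prescribed marginals. By part 2, the new systems give nothing new in an instantaneous Bell test whose parties act simultaneously at the vertices of a convex polytope.

### B. Bell tests of finite duration

**Theorem VI.2.** Let two parties choose settings at $A$ and $C$ and record outcomes at $A'\succeq A$ and $C'\succeq C$, where $A\not\preceq C'$ and $C\not\preceq A'$.

1. If the segment $[A',C']$ does not meet $J^+(A)\cap J^+(C)$, the achievable distributions are exactly the quantum correlations. Those achievable with classical devices are exactly the local ones.
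2. If the segment meets $J^+(A)\cap J^+(C)$, the achievable distributions are exactly the no-signalling ones, and classical devices suffice.

The protocol for part 2 extends that of [4], where a jammer who receives both settings produces a Popescu–Rohrlich box. Part 1 shows that no network, however large, can exceed the quantum set any sooner.

Suppose the laboratories are at rest a distance $L$ apart, choose their settings simultaneously, and take times $\tau_A,\tau_C<L$ to obtain outcomes. Then part 1 applies exactly when
$$\tau_A+\tau_C<L .$$
The usual conditions $\tau_A,\tau_C<L$ thus do not enforce Bell inequalities, even in the classical part of this covariant theory. The stronger condition does.

### C. No further equality constraints

Consider distinct events $p_1,\dots,p_m$, each with a finite set of settings and a finite set of outcomes, either of which may be trivial. Let $\mathcal P$ be the polytope of conditional distributions in which, for every $q$, the distribution of the outcomes in $J^-(q)$ does not depend on the settings outside $J^-(q)$. Let $U$ be the uniform distribution.

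**Theorem VI.3.** The achievable distributions form a subset of $\mathcal P$ that contains a neighbourhood of $U$ in $\mathcal P$. In particular, there is an $\epsilon>0$, depending on the scenario, such that $\epsilon P+(1-\epsilon)U$ is achievable for every $P\in\mathcal P$.

Mixing with $U$ does not change which marginals depend on which settings. Every such pattern of dependence that is consistent with no superluminal signalling therefore occurs in the theory.

The basic tool is the *parity device*. Let $p\in H(S)\setminus S$. Give a device at $p$ one port with $\sigma=\mathbb 1/2$ towards each event of $S$, and label the basis states by signs $\pm1$. For a chosen $g=\pm1$, let its state be uniform over the sign strings with product $g$. The set of all its ports is not incoming, because $p\in H(S)$, and every proper subset has a uniform marginal. The device is therefore admissible.

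**Proposition VI.1 (No preferred foliation).** Let $T$ be a continuously differentiable time function with time-like gradient. There is a network of admissible devices in which a setting determines the parity of $d+1$ outcomes, all recorded at smaller values of $T$.

By [1, Lemma IV.3], in any causal model of this experiment the setting is a cause of at least one of the outcomes. Hence no theory in which causes precede their effects along a fixed space-like foliation reproduces all our predictions. The null coordinates in Proposition IV.1 cannot be replaced by a preferred time.

## VII. Analysis of previous claims regarding jamming

*Extensions of quantum theory.* Ramanathan *et al.* [9] prove that a positive map preserving both marginals of every bipartite state is the identity, and that state-dependent substitutes allow signalling. These theorems do not apply here, because our jammer leaves ordinary systems shared by Alice and Charlie untouched.

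Their quantum jamming correlations nevertheless all occur in our theory. These correlations come from local measurements on states
$$\rho^y_{ABC}=(\Phi_y^\dagger\otimes\mathrm{id}_B)(\rho_{ABC})\ge0,$$
where $\Phi_y^\dagger$ acts on $AC$ and preserves both marginals. If $M^{b|y}$ is Bob's POVM, then $\psi^{b|y}=\operatorname{tr}_B[\rho^y_{ABC}M^{b|y}]$ satisfies the conditions of Theorem VI.1(1). The obstruction in [9] therefore comes from the assumed form of the dynamics.

*Switchable jammers.* The argument of [7] involves jammers that compete over the correlations of a shared outcome. Eckstein *et al.* [8] replied that it excludes only the particular mechanism considered. Theorem V.1 supplies a mechanism in which any finite number of jammers can be switched independently. Two jammers on different lines through one laboratory act on different systems, so neither constrains the other.

*Inaccessible causes.* In the classical model discussed in [4, 6], the key is a common cause that must remain inaccessible. Here the key can be read anywhere along its line, and the reading broadcast. The restriction is that the key cannot be *set*, and Theorem V.1(2) shows that this restriction is unavoidable within our setting.

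## VIII. Summary and conclusions

Ordinary quantum theory requires a device to preserve the trace from its inputs to its outputs. We have imposed the same requirement relative to every null coordinate. For causal wires this changes nothing. For space-like wires composed by (1), it is exactly what no superluminal signalling demands.

The resulting theory is covariant, allows arbitrary finite composition and exhibits jamming. Hence quantum kinematics, Lorentz covariance, free composition and no superluminal signalling do not together exclude operationally certifiable superluminal causation in Minkowski space-time. A principle that rules out jamming must assume something more. We make no claim that the new systems exist in nature.

## IX. Open questions

*Field theory.* Our theory is at the level of circuits, with point-like devices and sharp trajectories. It does not describe diffraction or the exchange of energy and momentum. Does it have a field-theoretic version, or does a condition such as positivity of energy exclude one?

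*Curved space-time.* Lemma II.1 uses the flat geometry throughout. We have proven nothing about other space-times.

*Intermediate theories.* Requiring (3) also for the sets of ports with $t(v_h)<0$ in some inertial frame gives a smaller covariant theory, which still contains Example IV.2. Which physical principles distinguish it from the maximal one?

*General configurations.* Theorem VI.3 determines the affine hull of the achievable set in every finite configuration. An exact description beyond Theorems VI.1 and VI.2 remains open.

## Appendix A: Remaining proofs

### 1. Proof of Lemma II.1

*Part 1.* Let $p\in H(S)$, and let $q$ lie in the future of every event of $S$. Then $n(p)\le\max_Sn\le n(q)$ for all $n$, so $p\preceq q$.

Conversely, suppose $\max_Sn_{\mathbf u}<c<n_{\mathbf u}(p)$. Put $q_\lambda=(c+\lambda,\lambda\mathbf u)$. Then $n_{\mathbf u}(q_\lambda)=c$, so $p\not\preceq q_\lambda$. For $r=(t,\mathbf x)\in S$,
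$$(c+\lambda-t)-|\lambda\mathbf u-\mathbf x|\ \longrightarrow\ c-n_{\mathbf u}(r)>0\qquad(\lambda\to\infty).$$
Hence $S\subseteq J^-(q_\lambda)$ for large $\lambda$.

*Part 2.* The past of $[r,s]$ lies in the hull, since null coordinates are linear.

Conversely, translate $p$ to the origin and suppose $[r,s]$ misses $J^+(0)$. Separating the compact segment from the closed convex cone gives a linear function that is negative on the segment and non-negative on the cone. After rescaling, it has the form $t-\mathbf w\cdot\mathbf x$ with $|\mathbf w|\le1$.

Since $d\ge2$, there is a non-zero $\mathbf e$ with $\mathbf e\cdot\mathbf x_r=0$ and $\mathbf e\cdot\mathbf x_s\geq0$. Choose $\lambda\geq0$ such that $\mathbf u=\mathbf w+\lambda\mathbf e$ has unit length. Then $n_{\mathbf u}$ is negative at both $r$ and $s$, so $0\notin H(\{r,s\})$.

*Part 3.* For $p\neq p'$, the set of unit vectors $\mathbf u$ with $n_{\mathbf u}(p)=n_{\mathbf u}(p')$ is empty or is a hyperplane section of the sphere. As $d\geq2$, it is closed and nowhere dense. Hence $n_{\mathbf u}$ is injective on $V$ for a dense set of $\mathbf u$.

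Take $p_0\in V\setminus K$. By null-convexity, the open set of $\mathbf u$ such that $n_{\mathbf u}(p_0)>n_{\mathbf u}(r)$ for all $r\in V\cap K$ is non-empty. Choose $\mathbf u$ in this set with $n_{\mathbf u}$ injective on $V$. The maximiser of $n_{\mathbf u}$ on $V$ is unique and lies outside $K$. ∎

### 2. Proof of Corollary V.1

An intervention replaces an admissible device by another admissible device at the same event. Fix a null coordinate that is injective on the events. By Proposition IV.1, all the distributions, with or without interventions, come from one acyclic quantum causal model. Its graph is obtained by deleting one arrow from each space-like wire. This proves the claim about loops.

In an acyclic quantum causal model, d-separation of observed nodes implies their conditional independence [20]. Restoring the deleted arrows creates no new d-separations. So the d-separation property holds for our graph and for its augmented and post-intervention versions.

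Compatibility requires that, whenever $X$ affects $Y$ given $\{\mathrm{do}(Z),Z'\}$ irreducibly, the joint future of $YZZ'$ lies in the future of every element of $X$. Let $q$ be in that joint future, and suppose the set $X'$ of elements of $X$ outside $J^-(q)$ is non-empty.

By irreducibility, or by the relation itself if $X'=X$, the set $X'$ affects $Y$ given $\{\mathrm{do}(Z\cup(X\setminus X')),Z'\}$. But by Theorem V.1(1), intervening on $X'$ does not change the joint distribution of $YZ'$. This is a contradiction. ∎

### 3. Proofs of Theorems VI.1 and VI.2

**Lemma A.1.** In a network of admissible devices, let $R_1,\dots,R_k$ be disjoint sets of the form $R_i=V\setminus K_i$, with each $K_i$ null-convex. Let $a_i$ denote the outcomes in $R_i$, and $b$ all other outcomes. Then
$$W(a_1,\dots,a_k,b)=\operatorname{tr}\Big[\psi^b\bigotimes_iE_i^{a_i}\Big].$$
Here $E_i$ is a POVM that depends only on the devices in $R_i$, and it is diagonal if they are classical. The operators $\psi^b\ge0$ depend only on the remaining devices, and they sum to a state.

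*Proof.* Lemma V.1 gives operators $\alpha_i^{a_i}\geq0$ that sum to $\sigma_i:=\sigma_{\partial R_i}$. They are diagonal for classical devices. The rest of the contraction (1), including any wires between different $R_i$, is a positive linear functional of $\bigotimes_i\alpha_i^{a_i}$. Write it as $\operatorname{tr}[\Omega^b\,\cdot\,]$ with $\Omega^b\ge0$, and put
$$E_i^{a_i}=\sigma_i^{-1/2}\alpha_i^{a_i}\sigma_i^{-1/2},\qquad
\psi^b=\Big(\bigotimes_i\sigma_i^{1/2}\Big)\,\Omega^b\,\Big(\bigotimes_i\sigma_i^{1/2}\Big).$$
The normalisation $\sum_b\operatorname{tr}\psi^b=1$ follows from Theorem V.1. ∎

**Proof of Theorem VI.1.** We begin with part 2. Let the parties be at $r_1,\dots,r_k$. By Theorem V.1 we may restrict the network to their hull.

For each $i$, there is a non-empty open set of null coordinates with $n(r_i)>n(r_j)$ for all $j\neq i$. Choose one that is injective on $V$. Since $V$ lies in the hull, $r_i$ is its unique maximiser on $V$. Hence $\{r_i\}=V\setminus\{n\le c\}$ for a suitable $c$.

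Lemma A.1 with $R_i=\{r_i\}$ now shows that the correlations are quantum. Conversely, all quantum correlations are achievable by Proposition IV.1.

For part 1, note that $B\in H(\{A,C\})$ by Lemma II.1(1). The same argument, applied to the pair $A,C$, gives the form (4).

To see that the first marginal of $\sum_b\psi^{b|y}$ does not depend on $y$, replace Alice's device by an arbitrary probe. This leaves $\psi^{b|y}$ unchanged and makes $E$ an arbitrary POVM. Since $B\not\preceq A$, Theorem V.1 shows that her statistics do not depend on $y$. The second marginal is treated in the same way.

Conversely, let $\psi^{b|y}$, $E$ and $F$ be as in (4). Restrict the two spaces to the supports of the marginals. Take these marginals, written in their eigenbases, as idle states. Give Bob two ports pointing to $A$ and $C$, with operators $\psi^{b|y}$. Since $B\in H(\{A,C\})$, the pair of ports is not incoming, so his device is admissible for each $y$. Probes at $A$ and $C$ produce (4). ∎

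**Proof of Theorem VI.2.** In part 1, the intersections of $[A',C']$ with $J^+(A)$ and with $J^+(C)$ are disjoint closed subsegments. They contain $A'$ and $C'$ respectively. Choose a point $m$ strictly between them, and put
$$K_A=H(\{A',m\}),\qquad K_C=H(\{m,C'\}).$$
By Lemma II.1(2),
$$K_A\cup K_C=H(\{A',C'\}),\qquad A,A'\notin K_C,\qquad C,C'\notin K_A .$$

Restrict the network to $H(\{A',C'\})$. The sets $R_1=V\setminus K_C$ and $R_2=V\setminus K_A$ are then disjoint. The first contains $A$ and $A'$, and the second contains $C$ and $C'$. Lemma A.1, summed over the ignored outcomes, shows that the correlations are quantum.

For classical devices the POVMs are diagonal, so the correlations are local. The converse inclusions follow from Proposition IV.1.

In part 2, achievable distributions are no-signalling by Theorem V.1. Conversely, let $P(ac|xz)$ be no-signalling, and choose $M\in[A',C']\cap J^+(A)\cap J^+(C)$. The hypotheses imply that $M$ differs from $A$, $A'$, $C$ and $C'$. Send both settings to $M$ along causal wires. Send $x$ to $A'$ and $z$ to $C'$ if they are not already there.

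Give the device at $M$ a classical port towards $A'$ whose values are lists $(a_{x'})_{x'}$. Its idle state is the distribution $\prod_{x'}P(a_{x'}|x')$, restricted to its support. Define a port towards $C'$ in the same way.

Given $(x,z)$, let the pair $(a_x,c_z)$ have distribution $P(\cdot\,\cdot|xz)$. Let all other entries be independent, each with its marginal distribution. By no-signalling, each list separately has its idle distribution. The two ports are opposite, so they are not jointly incoming, and every branch is admissible.

The parties read their lists with probes and output $a_x$ and $c_z$. This reproduces $P$. ∎

### 4. Proofs of Theorem VI.3 and Proposition VI.1

**Proof of Theorem VI.3.** The inclusion in $\mathcal P$ is Theorem V.1. Let event $p_i$ have $N_i$ outcomes, and identify sets of indices with sets of events. Every $P\in\mathcal P$ has a unique expansion
$$P(a|x)=U(a)\Big(1+\sum_{S\neq\emptyset}f_S(a_S,x)\Big),$$
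in which $f_S$ has zero uniform average over $a_i$ for each $i\in S$.

The term $f_S$ is determined by the marginal $P(a_S|x)$. By Lemma II.1(1) and the definition of $\mathcal P$, it does not depend on $x_j$ when $p_j\notin H(S)$. It is therefore a linear combination of functions
$$\varphi(a,x)=\prod_{i\in S}w_i(a_i)\prod_{j:\,p_j\in H(S)}g_j(x_j),$$
where each $w_i$ has zero average and satisfies $|w_i|\le1$, and each $g_j$ takes values $\pm1$. The negative of such a function has the same form.

We show that $U(1+\varphi)$ is achievable. A source in the common past sends signs $\xi_i^0$ to the events $i\in S$, chosen uniformly subject to their product being 1. Each $p_j\in H(S)\setminus S$ uses a parity device with product $g_j(x_j)$, which supplies a sign $\xi_i^j$ to each $i\in S$.

Party $i\in S$ reads its signs with a probe and computes
$$\xi_i=g_i(x_i)\,\xi_i^0\prod_j\xi_i^j .$$
It outputs $a_i$ with probability $(1+\xi_iw_i(a_i))/N_i$. All other parties output uniformly at random.

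The signs $\xi_i$ are uniform subject to their product being $\prod_{j:\,p_j\in H(S)}g_j(x_j)$. The average of $\prod_{i\in S}(1+\xi_iw_i)$ is therefore $1+\varphi$, as required.

Finally, let $\mathcal L$ be the span of all the functions $U\varphi$, and choose a basis $U\varphi_1,\dots,U\varphi_l$ of $\mathcal L$. The convex hull of the distributions $U(1\pm\varphi_i)$ is achievable. It is a neighbourhood of $U$ in the affine space $U+\mathcal L$, which contains $\mathcal P$. The last statement of the theorem follows because $\mathcal P$ is bounded. ∎

**Proof of Proposition VI.1.** Choose inertial coordinates in which $dT$ is a positive multiple of $dt$ at the origin. Let $\mathbf e_0,\dots,\mathbf e_d$ be the vertices of a regular simplex inscribed in the unit sphere. Its inradius is $1/d$, so $\max_i(-\mathbf u\cdot\mathbf e_i)\ge1/d$ for every unit vector $\mathbf u$.

For $\delta>0$ put
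$$r_i=\delta\,\big(-\tfrac1{2d},\,\mathbf e_i\big).$$
Then $\max_in_{\mathbf u}(r_i)\geq\delta/(2d)>0$ for every $\mathbf u$, so the origin lies in $H(\{r_0,\dots,r_d\})$. For small $\delta$ we also have $T(r_i)<T(0)$ for all $i$. Place a parity device at the origin and probes at the $r_i$. ∎
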